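\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{The Price of Averaging in Distributed Learning\\ with Dependent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can an average of local estimators, chosen in the best possible way, match the estimator that sees all of a dependent sample? We answer this for kernel regression with independent inputs and $q$ times differenced errors, a $q$-dependent model that arises when running totals are measured with noise. Let $m$ machines hold $n$ samples each, let $r$ and $s$ be the regularity and capacity indices, and put $a=r/(2r+s)$ and $a_q=qr/(r+qs)>a$. We prove that the minimax error over all averages of local estimators has exact order $n^{-a_q}m^{-a}$, for all $m$ and $n$ and for both sequential and parallel storage. Distributed kernel ridge regression cannot beat $(mn)^{-a}$, while a pooled sequence yields $(mn)^{-a_q}$. Thus the best average is polynomially more accurate than distributed kernel ridge regression, and yet, for sequential storage, it is rate optimal only when $m$ is bounded. The lower bound allows nonlinear local algorithms, messages of unlimited length and a known input distribution. We also determine the exact gain of one round of averaging from a warm start, and show that $O(\log\log m)$ rounds recover the pooled rate for polynomially many machines.
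\end{abstract}

\begin{IEEEkeywords}
Distributed learning, dependent samples, averaging, kernel methods, minimax lower bound.
\end{IEEEkeywords}

\section{Introduction}

Many data streams are recorded as running totals. A meter reports the energy used so far, and a market reports a price level. If the true increment at time $t$ is $f(x_t)$ and each reading has its own error $e_t$, then the observed increment is $y_t=f(x_t)+e_t-e_{t-1}$. Three features of such data matter here.

$\bullet$ {\it Dependence:} Neighboring samples share a reading error. The sequence is strong mixing, and its mixing coefficients vanish beyond lag one.

$\bullet$ {\it Storage:} A long record may be cut into consecutive pieces, or several owners may each keep a record of their own.

$\bullet$ {\it Synthesis:} When the samples must stay where they are, the usual procedure is to fit a function on each machine and average the results.

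Sun and Lin \cite{SunLin} analyzed this procedure for strong mixing sequences, with kernel ridge regression (KRR) as the local algorithm. For $N$ samples on not too many machines, they showed that distributed KRR (DKRR) attains the rate $N^{-r/(2r+s)}$ up to an arbitrarily small power of $N$. This rate is optimal over their class because the class contains i.i.d.\ samples, to which the lower bound of \cite{CDV} applies.

That argument leaves open what happens for a given dependent process. We ask the following question. {\it If the local algorithms may be designed for the process at hand, is averaging as good as pooling the data, and if not, how much does it lose?} For i.i.d.\ samples with a known input distribution, averaging loses nothing, whatever the number of machines. For differenced errors we find the three orders in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Worst-case error for a sequence stored on $m$ machines with $n$ samples each, where $a=\frac r{2r+s}<a_q=\frac{qr}{r+qs}$}\label{tab}
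\begin{tabular}{lll}
\toprule
DKRR, any regularization parameter & at least $n^{-a}\,m^{-a}$ & Proposition \ref{P:dkrr}\\
Best average of local estimators & $n^{-a_q}\,m^{-a}$ & Theorem \ref{T:main}\\
Best estimator on the pooled data & $n^{-a_q}\,m^{-a_q}$ & Theorem \ref{T:main} for one machine\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Challenges for analysis}

The main difficulty is the lower bound. A local estimator can encode its whole data set, so no inequality on the amount of transmitted information can separate averaging from pooling. The proof has to use the fact that the messages are added. The usual Cram\'er--Rao bound is also too weak. A machine has Fisher information of order $n^{2q}$ about a fine-scale coefficient of the regression function, but it could use all of it only if it knew the coarse-scale coefficients. The pooled data determine those coefficients accurately. We must therefore charge every machine separately for its ignorance of a parameter common to all of them.

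Two further points need care. A machine can put a large weight on an unusually informative configuration of inputs, so rare configurations cannot be discarded. In sequential storage, neighboring machines share errors, which might cancel in the average.

\subsection{Related work}

For i.i.d.\ samples, DKRR is rate optimal when the number of machines is restricted \cite{ZDW,LGZ}. Unlabeled data \cite{CLZ} and extra communication \cite{LWZ} relax the restriction. Limits of averaging are known for particular local estimators \cite{LSC,RN}, and limits for general procedures are known under bit constraints \cite{SvZ}. Our lower bound restricts neither the local estimators nor the number of bits. For strong mixing samples the closest work is \cite{SunLin}, from which we take the two storage schemes. Nearly i.i.d.\ rates for spectral algorithms on one machine are proved in \cite{TongNg}.

For random design, Yang \cite{Yang} showed, under conditions on the error covariance, that the minimax rate is the slower of the i.i.d.\ rate and a rate set by the dependence alone. Differenced errors fall outside that description. It is known from $\Sigma\Delta$ quantization that they permit faster recovery of a finite-dimensional vector from Gaussian measurements \cite{GPSY}. The pooled rate below is the nonparametric counterpart of that effect and serves as our baseline. The subject of this paper is the loss due to averaging, for which we know of no earlier result in this setting.

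Several of our tools are borrowed. Smooth windows for differenced noise are the pre-averaging device of \cite{JLMPV}. Our update is a one-step correction of the kind used in \cite{HH}. The lower bound starts from the integration by parts behind the van Trees inequality \cite{GL}. It also uses a leave-one-out argument; see \cite{MR} for such arguments in ridge regression.

\subsection{Contributions}

$\bullet$ {\it Methodology:} We give a van Trees argument for sums of local estimators. Each machine receives its own least favorable direction, built from its own inputs. The directions are centered so that their costs add over machines.

$\bullet$ {\it Theory:} We determine the minimax error of averaging up to constants, with no restriction on $m$ or $n$, for a class of kernels that includes Sobolev kernels. We do the same when the machines start from an approximation of given accuracy.

$\bullet$ {\it Algorithms:} One explicit update attains all the upper bounds. For polynomially many machines, the optimal average can be computed without knowing the input distribution.

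Section~\ref{S:model} describes the model and the update. Section~\ref{S:main} states the results and Section~\ref{S:ex} works out two examples. Section~\ref{S:tools} collects the tools and Section~\ref{S:proofs} proves the results. The technical lemmas are proved in the Appendix.

\section{Averaging for Sequences with Differenced Errors}\label{S:model}

\subsection{The sequences and their storage}

Fix an integer $q\ge1$ and write $\nabla e_t=e_t-e_{t-1}$. A {\it trajectory} is a sequence $(x_t,y_t)_{t\ge1}$ with
\begin{equation}\label{model}
y_t=f_\rho(x_t)+\varepsilon_t,\qquad \varepsilon_t=\nabla^qe_t .
\end{equation}
The inputs $x_t$ are i.i.d.\ with law $\rho_X$ on a compact metric space $\mathcal X$. The innovations $(e_t)_{t>-q}$ are i.i.d.\ and independent of the inputs. A trajectory is strictly stationary, and its strong mixing coefficients satisfy $\alpha_j=0$ for $j>q$.

There are $N=mn$ samples, and machine $j$ holds an ordered set $D_j$ of $n$ of them.

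{\it Sequential case:} $D_1,\dots,D_m$ are consecutive pieces of one trajectory of length $N$.

{\it Parallel case:} $D_1,\dots,D_m$ are independent trajectories of length $n$.

\begin{definition}
An {\it average} is an estimator $\sum_{j=1}^mT_j(D_j)$, where the $T_j$ are measurable maps into $L^2_{\rho_X}$ whose second moments are bounded over the class of regression functions under consideration.
\end{definition}

Deterministic weights are absorbed into the $T_j$. The maps may be nonlinear, may differ between machines, and may depend on $m$, $n$, $\rho_X$ and the law of the innovations.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. DKRR is the average
\[
\overline f_{D,\lambda}=\frac1m\sum_{j=1}^m\ \arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.
\]

\subsection{A windowed update}

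Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$ and let $L_Kf=\int f(x)K_x\,d\rho_X$. For $\lambda>0$ put
\[
H=L_K+\lambda I,\qquad \|g\|_\lambda^2=\|H^{1/2}g\|_K^2=\|g\|_\rho^2+\lambda\|g\|_K^2 .
\]
A {\it window} of length $b$ is a set of times $t_0+1,\dots,t_0+b$ in one trajectory. With the weights $w$ of Lemma~\ref{L:window} below, it produces the pair
\[
Z=\sum_{t=1}^bw_tK_{x_{t_0+t}},\qquad Y=\sum_{t=1}^bw_ty_{t_0+t}.
\]
The vector $Z$ has the same first two moments as $K_x$, but the noise in $Y$ has variance $O(b^{-2q})$. Given a pilot estimate $g\in\mathcal H_K$, define
\begin{equation}\label{update}
\mathcal U(g;Z,Y)=g+H^{-1}\big[(Y-\langle g,Z\rangle_K)Z-\lambda g\big].
\end{equation}
All our estimators are obtained by averaging such updates over disjoint windows.

\section{Main Results}\label{S:main}

\subsection{Setup and assumptions}

{\it Assumption 1:} The innovations have mean zero, variance $\sigma^2<\infty$, and an absolutely continuous density with finite Fisher information $I_e$.

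Let $(\mu_j,\phi_j)$ be the eigenpairs of $L_K$, with $\mu_j$ nonincreasing and $\phi_j$ orthonormal in $L^2_{\rho_X}$.

{\it Assumption 2:} There are $s\in(0,1)$ and $c_0,C_0>0$ such that
\[
\mu_j\ge c_0j^{-1/s}\quad(j\ge1),\qquad \sup_{x\in\mathcal X}\langle K_x,(L_K+\lambda I)^{-1}K_x\rangle_K\le C_0\lambda^{-s}\quad(\lambda>0).
\]

For example, let $\mathcal H_K$ be norm-equivalent to the Sobolev space of order $\nu>p/2$ on a bounded Lipschitz domain in $\mathbb R^p$, and let $\rho_X$ have a density bounded above and below. Then Assumption 2 holds with $s=p/(2\nu)$. Its second part follows from the interpolation inequality $\|f\|_\infty\le C\|f\|_\rho^{1-s}\|f\|_K^s$.

{\it Assumption 3:} For some $r\in[1/2,1]$, $f_\rho$ belongs to $\mathcal F=\{L_K^rh:\|h\|_\rho\le1\}$.

Assumption 1 permits bounded innovations, and with these the data satisfy all five assumptions of \cite{SunLin}. Assumptions 1--3 are in force from now on. Constants in $\lesssim$ and $\asymp$ depend only on $q$, $\sup_xK(x,x)$, the parameters in the assumptions, and any exponent declared fixed. Put
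\[
a=\frac r{2r+s},\qquad a_q=\frac{qr}{r+qs},\qquad \omega=1-\frac a{a_q}=a\Big(2-\frac1q\Big).
\]
Then $a<a_q<2qa$ and $0<\omega<1$. The {\it error} of an estimator $\hat f$ is $\sup_{f_\rho\in\mathcal F}(E\|\hat f-f_\rho\|_\rho^2)^{1/2}$.

\subsection{Two baselines}

\begin{proposition}\label{P:pool}
Given $\rho_X$ and the pooled data, there is an estimator, linear in the outputs, whose error is $\lesssim N^{-a_q}$ in the sequential case and $\lesssim\Psi$ in the parallel case, where
\[
\Psi=\max\{N^{-a_q},(mn^{2q})^{-a}\}.
\]
Moreover, $\Psi=N^{-a_q}$ if $m\le N^{qs/(r+qs)}$.
\end{proposition}

KRR ignores the order of the samples and gains nothing from the dependence.

\begin{proposition}\label{P:dkrr}
In both storage cases, for all $m,n\ge1$ and every deterministic $\lambda>0$, the error of $\overline f_{D,\lambda}$ is $\gtrsim N^{-a}$.
\end{proposition}

\subsection{Optimal learning rates for averaging}

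Let $\mathcal A(m,n)$ be the infimum of the error over all averages. The following theorem is the main result.

\begin{theorem}\label{T:main}
In both storage cases and for all $m,n\ge1$,
\[
\mathcal A(m,n)\asymp n^{-\frac{qr}{r+qs}}\;m^{-\frac r{2r+s}}.
\]
\end{theorem}

Samples within a machine count at the fast exponent, while machines count only at the i.i.d.\ exponent. With one machine, the averaging form is no restriction. Hence $\mathcal A(1,N)\asymp N^{-a_q}$ is the pooled minimax error in the sequential case, and we obtain the following comparison.

\begin{corollary}
The ratio of $\mathcal A(m,n)$ to the pooled minimax error is $\asymp m^{a_q-a}$ in the sequential case. In the parallel case it is $\gtrsim\min\{m^{a_q-a},n^{2qa-a_q}\}$.
\end{corollary}

Dependence is the cause of this loss. For i.i.d.\ errors, the average $N^{-1}\sum_ty_tH^{-1}K_{x_t}$ attains the minimax rate $N^{-a}$ for every $m$. Here, even an unlimited supply of independent unlabeled data does not help, because the lower bound lets the machines know $\rho_X$. On the other hand, if they knew each other's actual inputs, the linear estimator of Proposition~\ref{P:pool} could be computed as a sum of local terms. The loss is therefore the cost, for averaging, of keeping the inputs private.

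For polynomially many machines the upper bound does not require $\rho_X$.

\begin{theorem}\label{T:unknown}
Fix $0<\gamma<\frac{r(2r+s)}{s(r+qs)}$. If $m\le n^\gamma$, there is an average with error $\lesssim n^{-a_q}m^{-a}$ whose local estimators depend on $\rho_X$ only through the parameters in Assumption 2.
\end{theorem}

\subsection{Warm starts and repeated averaging}

Suppose that $f_\rho$ is known to lie within distance $\tau$ of a given function, which we take to be zero. Define $\mathcal A(m,n,\tau)$ like $\mathcal A(m,n)$, with $\mathcal F$ replaced by $\{f\in\mathcal F:\|f\|_\rho\le\tau\}$.

\begin{theorem}\label{T:warm}
For $\tau\in(0,\infty]$ put
\[
\tau_0=\min\{\tau,n^{-a_q}\},\qquad b_*=\min\{n,\tau_0^{-1/q}\},\qquad N_*=Nb_*^{2q-1}.
\]
In both storage cases and for all $m,n\ge1$, we have $\mathcal A(m,n,\tau)\asymp\min\{\tau,N_*^{-a}\}$.
\end{theorem}

Thus $N_*$ is the effective sample size available to an average. For $\tau=\infty$ it equals $mn^{a_q/a}$, which gives Theorem~\ref{T:main}. For $n^{-q}\le\tau\le n^{-a_q}$, one round turns accuracy $\tau$ into $\min\{\tau,\tau^\omega N^{-a}\}$, and no average does better. The map $\tau\mapsto\tau^\omega N^{-a}$ has the fixed point $N^{-a_q}$. This suggests sending each average back to the machines as their next pilot.

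\begin{theorem}\label{T:rounds}
Let $\rho_X$ be known, $\ell\ge1$ and $n\ge2^{\ell+1}$. In both storage cases, $\ell$ rounds of averaging achieve error $\lesssim\Psi\,m^{a_q\omega^\ell}$, with a constant independent of $\ell$. In particular, $O(\log\log m)$ rounds achieve error $\lesssim\Psi$, provided $n$ exceeds a fixed power of $\log m$.
\end{theorem}

We do not claim that this number of rounds is necessary for arbitrary protocols, since a broadcast average can carry encoded data. We also stress the scope of the results. The inputs are independent, the unit root in \eqref{model} is exact, and the algorithms use $q$, $r$ and $s$.

\section{Two Examples}\label{S:ex}

We evaluate the rates for the two kernels in the experiments of \cite{SunLin}. Let the inputs be uniform on $[0,1]$, let $q=1$ and $r=1/2$, and let $m=n=\sqrt N$.

For $K(x,x')=1+\min\{x,x'\}$ we have $s=1/2$, $a=1/3$ and $a_q=1/2$. The error of DKRR is at least of order $N^{-1/3}$. The best average has error of order $N^{-5/12}$, and Theorem~\ref{T:unknown} applies. Two rounds give $N^{-17/36}$, and pooling gives $N^{-1/2}$ in both storage cases.

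For the Wendland kernel $K(x,x')=(1-|x-x'|)_+^4(4|x-x'|+1)$ we have $s=1/4$, $a=2/5$ and $a_q=2/3$. The three entries of Table~\ref{tab} are $N^{-2/5}$, $N^{-8/15}$ and $N^{-2/3}$.

\section{Step-stones for Analysis}\label{S:tools}

We write $|\cdot|$ for Euclidean length and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm.

\subsection{Error decomposition for the update}

\begin{lemma}\label{L:window}
For each $b\ge1$ there is $w\in\mathbb R^b$ with $\sum_tw_t=\sum_tw_t^2=1$ and the following property. For any disjoint windows of length $b$, the variables $\xi_i=Y_i-\langle f_\rho,Z_i\rangle_K$ have a covariance matrix of operator norm $\lesssim b^{-2q}$.
\end{lemma}

\begin{lemma}\label{L:step}
Take $k$ disjoint windows of length $b$ and random pilots $g_1,\dots,g_k$ with $E\|g_i-f_\rho\|_\rho^2\le\tau^2$. Suppose that the inputs in these windows are independent of the family formed by the pilots and all innovations. Then $f^+=k^{-1}\sum_i\mathcal U(g_i;Z_i,Y_i)$ satisfies
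\[
E\|f^+-f_\rho\|_\lambda^2\le C_1\Big(\lambda^{2r}+\frac{(\tau^2+b^{-2q})\lambda^{-s}}k\Big).
\]
\end{lemma}

\begin{proof}
Let $f_\lambda=H^{-1}L_Kf_\rho$. By Assumption 3, $\|f_\lambda-f_\rho\|_\lambda\le\lambda\|H^{-1/2}L_K^{r-1/2}\|\le\lambda^r$. The bracket in \eqref{update} equals
\begin{equation}\label{bracket}
H(f_\lambda-g_i)+\zeta_i,\qquad \zeta_i=(Z_i\otimes Z_i-L_K)(f_\rho-g_i)+\xi_iZ_i .
\end{equation}
Hence $\|f^+-f_\lambda\|_\lambda=\|k^{-1}\sum_iH^{-1/2}\zeta_i\|_K$.

Since $\sum_tw_t=1$, we can write $Z=EK_x+\sum_tw_tV_t$, where the $V_t$ are independent copies of $K_x-EK_x$. Since $\sum_tw_t^2=1$, it follows that $E[Z\otimes Z]=L_K$. By Assumption 2, the squared norms of $H^{-1/2}EK_x$ and $H^{-1/2}V_t$ are at most $4C_0\lambda^{-s}$. Expand
\[
E\Big[\Big\langle\sum_tw_tV_t,g\Big\rangle_K^2\,\Big\|\sum_tw_tH^{-1/2}V_t\Big\|_K^2\Big].
\]
Only terms with paired indices survive. Their weights sum to at most $3$, and each expectation is at most $4C_0\lambda^{-s}\|g\|_\rho^2$. Restoring the mean gives
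\[
E\big[\langle Z,g\rangle_K^2\|H^{-1/2}Z\|_K^2\big]\lesssim\lambda^{-s}\|g\|_\rho^2,\qquad E\|H^{-1/2}Z\|_K^2\le C_0\lambda^{-s}.
\]
Given the pilots, the first terms of the $\zeta_i$ are independent and centered. They contribute $\lesssim\tau^2\lambda^{-s}/k$. For the second terms, condition on the inputs and apply Lemma~\ref{L:window}. They contribute $\lesssim b^{-2q}\lambda^{-s}/k$.
\end{proof}

We will use the following consequence. Suppose that every machine has a pilot with root mean square error at most $\tau$, and $n'\ge1$ consecutive unused samples. Cut these into windows of length $b=\min\{n',\lceil\tau^{-1/q}\rceil\}$. If $\tau>1$, replace the pilots by zero. The mean square error of the pilots is then $\lesssim b^{-2q}$, and $k\ge mn'/(2b)$. With $\lambda=(mn'b^{2q-1})^{-1/(2r+s)}$, one round of averaging gives
\begin{equation}\label{round}
(E\|f^+-f_\rho\|_\rho^2)^{1/2}\lesssim(mn'b^{2q-1})^{-a}\le\max\{\tau^\omega(mn')^{-a},(mn'^{2q})^{-a}\}.
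\end{equation}

When $\rho_X$ is unknown, we replace $H^{-1}$ by a sampled Neumann series, a device used in \cite{ABH}.

\begin{lemma}\label{L:inverse}
Fix $\eta\in(0,1)$ and $\gamma>0$. Let $\lambda\le1$ and $\lambda^{-s}\lesssim n^{1-\eta}$. From $O(n^{1-\eta/4})$ inputs one can compute an operator $P$ such that $Q=I-H^{1/2}PH^{1/2}$ satisfies $E\|Q\|^2\lesssim n^{-\eta/2}$ and $\|EQ\|^2\lesssim n^{-\gamma}$.
\end{lemma}

\subsection{Hiding a perturbation from one machine}

The {\it score} of a real random variable with density $p$ is $-p'/p$, evaluated at that variable. It has mean zero, and its variance is the Fisher information.

\begin{lemma}\label{L:score}
Let $\mathbf z$ be a random vector whose coordinates are independent, with absolutely continuous densities of finite Fisher information. Let $\mathbf S$ be its vector of scores. If $T$ is invariant under all translations along $\mathbf v$ and $ET(\mathbf z)^2<\infty$, then $E[T(\mathbf z)\langle\mathbf v,\mathbf S\rangle]=0$.
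\end{lemma}

\begin{proof}
The joint density $p$ has an integrable weak gradient, so $h\mapsto p(\cdot-h\mathbf v)$ is differentiable in $L^1$. For bounded $T$, differentiate the constant function $h\mapsto\int T(\mathbf z)p(\mathbf z-h\mathbf v)\,d\mathbf z$ at zero. The general case follows by truncating $T$.
\end{proof}

Let $\mathcal V_p=\operatorname{span}\{\phi_1,\dots,\phi_p\}$. Assumption 2 with $\lambda=\mu_p$ gives $\sum_{j\le p}\phi_j(x)^2\le2C_0\mu_p^{-s}\lesssim p$. So for each $d$ we can fix orthonormal mean-zero functions $\chi=(\chi_1,\dots,\chi_d)$ in $\mathcal V_{d+1}$, and they satisfy
\begin{equation}\label{chi}
\sup_x|\chi(x)|^2\lesssim d .
\end{equation}

The next lemma is the core of the lower bound. On the inputs of one machine, a fine-scale function can be imitated by a small combination of the $\chi_i$ together with a shift of the innovations. Without the $\chi_i$, the shift would have mean squared length of order $n^{2q}$.

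\begin{lemma}\label{L:hide}
There is a constant $n_0$ such that the following holds. Let $n\ge n_0$, let $d=\lceil2qn^{qs/(r+qs)}\rceil$, and let $b$ be an integer with $n^{r/(r+qs)}\le b\le n$. To each mean-zero $\psi\in L^2_{\rho_X}$ orthogonal to $\chi_1,\dots,\chi_d$ one can assign $\boldsymbol\beta(\psi)\in\mathbb R^d$ and $\mathbf u(\psi)\in\mathbb R^n$, linear in $\psi$ and measurable in $x_1,\dots,x_n$, such that
\begin{equation}\label{hide}
\psi(x_t)=\langle\boldsymbol\beta,\chi(x_t)\rangle+\nabla^qu_t\qquad(1\le t\le n),
\end{equation}
where $u_t=0$ for $t\le0$, and
\[
E|\boldsymbol\beta|^2\lesssim\frac n{bd}\|\psi\|_\rho^2,\qquad E|\mathbf u|^2\lesssim nb^{2q-1}\|\psi\|_\rho^2 .
\]
\end{lemma}

We denote by $J_p$ the $p\times p$ matrix of $q$-fold partial summation, which inverts $\nabla^q$ with zero initial values. Its entries are $\binom{t-t'+q-1}{q-1}$ for $t'\le t$, and zero otherwise. Therefore $\|J_p\|\le p^q$ and $\|J_p\|_{HS}^2\asymp p^{2q}$, and each column has squared length at most $p^{2q-1}$.

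\section{Proofs}\label{S:proofs}

\begin{proof}[Proof of Proposition \ref{P:pool}]
Let $\bar n$ be the length of a trajectory, so that $\bar n=N$ or $\bar n=n$. Put
\[
\lambda_i=2^{-i},\qquad b_i=\min\{\bar n,\lceil\lambda_i^{-r/q}\rceil\},\qquad k_i=\big\lceil8C_1\lambda_i^{-s}(1+\lambda_i^{-2r}b_i^{-2q})\big\rceil .
\]
Start from $g^{(0)}=0$. Obtain $g^{(i)}$ by averaging the updates of $g^{(i-1)}$ over $k_i$ new windows of length $b_i$, with parameter $\lambda_i$. Each $g^{(i)}$ is linear in the outputs. By Lemma~\ref{L:step}, $E_i=E\|g^{(i)}-f_\rho\|_{\lambda_i}^2$ satisfies
\begin{equation}\label{rec}
E_i\le(C_1+1)\lambda_i^{2r}+E_{i-1}/8 .
\end{equation}
Since $\lambda_{i-1}^{2r}\le4\lambda_i^{2r}$, induction gives $E_i\lesssim\lambda_i^{2r}$.

The total length of the windows used up to stage $i$ is
\[
\sum_{i'\le i}k_{i'}b_{i'}\lesssim\lambda_i^{-r/a_q}+\lambda_i^{-r/a}\,\bar n^{1-2q}.
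\]
Stop at the last stage $i\ge0$ for which this total is at most $N/2$. The windows then fit into the data. Indeed, place them in order and open a new trajectory only when the next window does not fit; any two consecutive trajectories so opened contain more than $\bar n$ used samples. As stage $i+1$ exceeds the budget,
\[
\lambda_i^r\lesssim N^{-a_q}+(N\bar n^{2q-1})^{-a}.
\]
For $\bar n=n$ this is $\lesssim\Psi$. For $\bar n=N$ it is $\lesssim N^{-a_q}$, because $2qa>a_q$. The last assertion follows by comparing the two terms of $\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:dkrr}]
Let $d=\lceil N^{s/(2r+s)}\rceil$ and $\delta=\mu_{d+1}^r\gtrsim N^{-a}$, so that $\delta\chi_l\in\mathcal F$ for $l\le d$. Fix $l$ and write $\langle\overline f_{D,\lambda},\chi_l\rangle_\rho=\sum_tc_ty_t$. The vector of the $c_t$ on one machine depends only on that machine's inputs and is exchangeable. These vectors are i.i.d.\ across machines. Their covariance matrix has one eigenvalue $v_1$ on the constants and one eigenvalue $v_0$ on the orthogonal complement.

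Put $G_l=E\sum_tc_t\chi_l(x_t)$. The values $\chi_l(x_t)$ are centered with identity covariance. Cauchy--Schwarz on the two eigenspaces gives
\[
G_l^2\le m^2\big((n-1)\sqrt{v_0}+\sqrt{v_1}\big)^2\le2Nm\big((n-1)v_0+v_1/n\big).
\]
By considering the latest innovation involved, we see that $E(\varepsilon_t-\varepsilon_{t'})^2\ge\sigma^2$ for $t\ne t'$, and $E(\sum_{t\le n}\varepsilon_t)^2\ge\sigma^2$. If $f_\rho=0$, taking the variance conditionally on the errors therefore gives
\[
E\langle\overline f_{D,\lambda},\chi_l\rangle_\rho^2\ge\frac mn\Big(v_0\sum_{t<t'\le n}E(\varepsilon_t-\varepsilon_{t'})^2+v_1E\Big(\sum_{t\le n}\varepsilon_t\Big)^2\Big)\ge\frac{\sigma^2G_l^2}{4N}.
\]
If some $G_l<1/2$, the bias at $f_\rho=\delta\chi_l$ is at least $\delta/2$. Otherwise the mean square error at $f_\rho=0$ is at least $\sigma^2d/(16N)\gtrsim N^{-2a}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T:main} and \ref{T:warm}]
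It suffices to prove Theorem~\ref{T:warm}.

{\it Upper bound.} The zero estimator has error at most $\tau$. To obtain $N_*^{-a}$, each machine takes the pilot zero if $\tau\le n^{-a_q}$ or $n=1$. Otherwise it applies Proposition~\ref{P:pool} to its own first $\lfloor n/2\rfloor$ samples. In either case the pilot has error $\lesssim\tau_0$. Now apply \eqref{round} with $n'=\lceil n/2\rceil$, so that $b\asymp b_*$. Each window is paired with the pilot of its own machine, so the result is an average.

{\it Lower bound, Step 1: the directions.} If $n\ge n_0$ and $\tau_0>n^{-q}$, take $d$, $\boldsymbol\beta$ and $\mathbf u$ from Lemma~\ref{L:hide} with $b=\lceil b_*\rceil$. This is allowed because $n^{r/(r+qs)}\le b_*=\tau_0^{-1/q}\le n$. In the remaining cases $b_*\asymp n$. There we take $d=0$, omit $\boldsymbol\beta$, and put $\mathbf u(\psi)=J_n(\psi(x_t))_{t\le n}$. In all cases, for mean-zero $\psi$ of unit norm orthogonal to $\chi$, identity \eqref{hide} holds and
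\begin{equation}\label{cost}
d\tau_0^{-2}E|\boldsymbol\beta(\psi)|^2+E|\mathbf u(\psi)|^2\lesssim nb_*^{2q-1}.
\end{equation}

Let $d'=\lceil N_*^{s/(2r+s)}\rceil$. Since $N_*\ge n^{a_q/a}$, we have $d\lesssim d'$. Consider the conditions
\begin{equation}\label{center}
\int\psi\,d\rho_X=0,\qquad\psi\perp\chi_1,\dots,\chi_d,\qquad E\boldsymbol\beta(\psi)=0,\qquad Eu_t(\psi)=0\ \ (n-q<t\le n).
\end{equation}
These are at most $2d+q+1$ linear conditions on $\psi$. Hence $\mathcal V_{d'+2d+q+1}$ contains orthonormal functions $\psi_1,\dots,\psi_{d'}$ that satisfy all of them.

{\it Step 2: the prior.} Let
\[
f_\rho=\sum_{l=1}^{d'}\theta_l\psi_l+\sum_{i=1}^d\vartheta_i\chi_i
\]
with independent coefficients. Each $\theta_l$ has density $\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Each $\vartheta_i$ has the same density with $\delta_0$ in place of $\delta$. Choose
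\[
d'\delta^2=c\min\{\tau^2,d'^{-2r/s}\},\qquad d\delta_0^2=c\tau_0^2\quad(\text{if }d>0).
\]
Then $\|f_\rho\|_\rho^2\le2c\tau^2$. The eigenvalue bound and $d^{r/s}\lesssim n^{a_q}$ give
\[
\|L_K^{-r}f_\rho\|_\rho\lesssim\sqrt c\,(1+d^{r/s}\tau_0)\lesssim\sqrt c .
\]
For a small constant $c$, the prior is thus supported on the required class. From now on expectations include the prior. Write $S_l$, $\mathbf S_\vartheta$ and $\mathbf S_e$ for the scores of $\theta_l$, of $\vartheta$ and of the innovations.

{\it Step 3: a test variable for each machine.} Take any average $\sum_jT_j(D_j)$. Fix $l$, and put $\hat\theta_{l,j}=\langle T_j(D_j),\psi_l\rangle_\rho$ and $\hat\theta_l=\sum_j\hat\theta_{l,j}$. Let $\boldsymbol\beta_j$ and $\mathbf u_j$ be $\boldsymbol\beta(\psi_l)$ and $\mathbf u(\psi_l)$ computed from the inputs of machine $j$. Regard $\mathbf u_j$ as a vector indexed by all innovations and supported on the $n$ times of that machine. Define
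\[
W_j=\langle\boldsymbol\beta_j,\mathbf S_\vartheta\rangle+\langle\mathbf u_j,\mathbf S_e\rangle .
\]
By \eqref{hide}, the data $D_j$ do not change when $(\theta_l,\vartheta,e)$ is translated along $(1,-\boldsymbol\beta_j,-\mathbf u_j)$. Lemma~\ref{L:score}, applied conditionally on the inputs, gives
\begin{equation}\label{own}
E[\hat\theta_{l,j}(S_l-W_j)]=0 .
\end{equation}

Now let $i\ne j$. The pair $(\boldsymbol\beta_j,\mathbf u_j)$ is independent of $(D_i,\mathbf S_\vartheta,\mathbf S_e)$, and $E\boldsymbol\beta_j=0$. Hence
\begin{equation}\label{other}
E[\hat\theta_{l,i}W_j]=E\big[\hat\theta_{l,i}\langle E\mathbf u_j,\mathbf S_e\rangle\big]=0 .
\end{equation}
For the last equality, note that by \eqref{center} the vector $E\mathbf u_j$ vanishes at the last $q$ times of machine $j$. In either storage case, the innovations at its other times enter no sample outside $D_j$. Their scores are therefore centered and independent of $D_i$.

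{\it Step 4: conclusion.} Put $W=S_l-\sum_jW_j$. By \eqref{own} and \eqref{other}, $E[\hat\theta_lW]=0$. Also $E[\theta_lW]=E[\theta_lS_l]=1$. Cauchy--Schwarz gives $E(\hat\theta_l-\theta_l)^2\ge1/EW^2$.

The $\boldsymbol\beta_j$ are independent and centered, and the $\mathbf u_j$ have disjoint supports. So by \eqref{cost},
\[
EW^2=\frac{\pi^2}{\delta^2}+m\Big(\frac{\pi^2}{\delta_0^2}E|\boldsymbol\beta_1|^2+I_eE|\mathbf u_1|^2\Big)\lesssim\delta^{-2}+N_* .
\]
Summing over $l$, we find that the Bayes risk of the average is
\[
\gtrsim\frac{d'}{\delta^{-2}+N_*}\gtrsim\min\{d'\delta^2,d'/N_*\}\gtrsim\min\{\tau^2,N_*^{-2a}\}.
\]
The worst-case risk is at least the Bayes risk, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:unknown}]
We may assume that $n$ is large, since otherwise $N$ is bounded and the zero estimator suffices. The average constructed above for $\tau=\infty$ has $O(\log n)$ pilot stages on each machine, with parameters $\lambda_i\gtrsim n^{-a_q/r}$. Its final step has $\lambda\asymp m^{-1/(2r+s)}n^{-a_q/r}$. By the condition on $\gamma$, all these parameters satisfy the hypothesis of Lemma~\ref{L:inverse} for some fixed $\eta>0$.

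Each machine reserves a quarter of its samples and runs the construction on the rest. At every step it replaces $H^{-1}$ in \eqref{update} by an operator $P$ from Lemma~\ref{L:inverse}, built from new reserved inputs. There are enough of these, and each $P$ is independent of the current pilots, the windows and the innovations. By \eqref{bracket}, the modified update $\widetilde{\mathcal U}$ of a pilot $g$ satisfies
\[
H^{1/2}(\widetilde{\mathcal U}-f_\lambda)=(I-Q)H^{-1/2}\zeta+QH^{1/2}(g-f_\lambda).
\]
Since $E\|I-Q\|^2\lesssim1$, the proof of Lemma~\ref{L:step}, conditionally on the operators $P$, bounds the average of the first terms. Only the constant $C_1$ changes.

In a pilot stage, the second term adds $O(n^{-\eta/2})(E_{i-1}+\lambda_i^{2r})$ to \eqref{rec}. The induction is unaffected for large $n$. The final $\lambda$ is at most a constant times the last $\lambda_i$, so the pilots $g_j$ satisfy $E\|g_j-f_\lambda\|_\lambda^2\lesssim n^{-2a_q}$.

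In the final step, the operators $Q_j$ are i.i.d.\ across machines and independent of all pilots. Therefore
\[
E\Big\|\frac1m\sum_jQ_jH^{1/2}(g_j-f_\lambda)\Big\|_K^2\lesssim\Big(\|EQ\|^2+\frac{E\|Q\|^2}m\Big)n^{-2a_q}\lesssim\frac{n^{-2a_q}}m .
\]
This is at most of order $n^{-2a_q}m^{-2a}$, because $2a<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rounds}]
Each machine computes a pilot with error at most $t_0=Cn^{-a_q}$ from the first half of its data. Round $i$ uses $n_i=\lfloor2^{i-\ell-2}n\rfloor\ge1$ new samples per machine, and $\sum_{i\le\ell}n_i\le n/2$. By \eqref{round}, the error after round $i$ is at most
\[
t_i=C\max\{t_{i-1}^\omega(mn_i)^{-a},(mn_i^{2q})^{-a}\}.
\]
Since $\Psi\ge N^{-a_q}$, we have $\Psi^\omega N^{-a}\le\Psi$. Thus $z_i=\max\{0,\log(t_i/\Psi)\}$ satisfies
\[
z_i\le\omega z_{i-1}+C'(\ell-i+1),\qquad z_0\le a_q\log m+C'.
\]
As $\sum_{p\ge0}(p+1)\omega^p<\infty$, we get $z_\ell\le a_q\omega^\ell\log m+C''$.
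\end{proof}

\section*{Appendix: Proofs of Lemmas \ref{L:window}, \ref{L:inverse} and \ref{L:hide}}

\begin{proof}[Proof of Lemma \ref{L:window}]
For $b=1$ take $w=1$. For $b\ge2$, let $\mathbf p$ and $\mathbf p'$ be the vectors of values of $(x(1-x))^q$ and $(2x-1)(x(1-x))^q$ at the points $t/(b+1)$, $1\le t\le b$. Then $\sum_tp_t\asymp b$ and $|\mathbf p'|\asymp\sqrt b$. By symmetry, $\sum_tp'_t=0$ and $\langle\mathbf p,\mathbf p'\rangle=0$. Hence, for a suitable $c\in[0,1]$,
\[
w=\frac{\mathbf p}{\sum_tp_t}+c\,\frac{\mathbf p'}{|\mathbf p'|}
\]
has $\sum_tw_t=\sum_tw_t^2=1$.

Extended by zero outside $[0,1]$, both polynomials have a Lipschitz derivative of order $q-1$. So the zero extension of $w$ satisfies $|\nabla^qw|^2\lesssim b^{-2q}$. Summation by parts writes $\xi_i$ as a combination of $b+q$ consecutive innovations, with a coefficient vector of length $|\nabla^qw|$. Each innovation occurs in at most $q+1$ of the $\xi_i$. Therefore $E(\sum_ic_i\xi_i)^2\le(q+1)\sigma^2|\nabla^qw|^2\sum_ic_i^2$.
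\end{proof}

\begin{proof}[Proof of Lemma \ref{L:inverse}]
Let $p=\lceil2\gamma/\eta\rceil$. Form $p+1$ independent operators
\[
\hat H_i=\lambda I+\frac1{n'}\sum_xK_x\otimes K_x\qquad(0\le i\le p),
\]
each from $n'=\lceil n^{1-\eta/4}\rceil$ inputs. With empty products equal to $I$, put
\[
P=\sum_{i=0}^p(I-\hat H_0^{-1}\hat H_1)\cdots(I-\hat H_0^{-1}\hat H_i)\,\hat H_0^{-1}.
\]
The operators $H^{-1/2}K_x\otimes H^{-1/2}K_x$ have norm at most $C_0\lambda^{-s}$ and second moment at most $C_0\lambda^{-s}H^{-1}L_K$. The operator Bernstein inequality with intrinsic dimension \cite{Minsker} therefore gives
\[
\Pr\big(\|H^{-1/2}\hat H_iH^{-1/2}-I\|>h\big)\le C\lambda^{-s}\exp(-cn'\lambda^sh^2)\qquad(0<h\le1).
\]
Take $h=n^{-\eta/4}/2$. Outside an event of probability $O(n\exp(-cn^{\eta/4}))$, all $p+1$ deviations are at most $h$, and then $\|Q\|\lesssim h$. On the exceptional event, all operators involved are bounded by a fixed power of $n$. Hence $E\|Q\|^2\lesssim h^2$.

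By independence and a geometric sum,
\[
E[Q\mid\hat H_0]=(I-H^{1/2}\hat H_0^{-1}H^{1/2})^{p+1}.
\]
The same splitting gives $\|EQ\|^2\lesssim h^{2p+2}\le n^{-\gamma}$.
\end{proof}

The proof of Lemma~\ref{L:hide} needs one concentration estimate.

\begin{lemma}\label{L:conc}
Let $X$ be the $p\times d$ matrix with rows $\chi(x_1),\dots,\chi(x_p)$. Let $R$ be a deterministic orthogonal projection of rank at least $d/2$. Let $F\ne0$ be a deterministic matrix with $p$ columns, each of squared length $\lesssim\|F\|_{HS}^2/p$. For fixed $h>0$,
\[
\Pr\Big(\Big|\frac{\|FXR\|_{HS}^2}{\|F\|_{HS}^2\operatorname{tr}R}-1\Big|>h\Big)\le C\exp\big(-c\sqrt{\min\{p,d\}}\big).
\]
The same bound holds conditionally on any value of any one input.
\end{lemma}

\begin{proof}
We use Talagrand's inequality \cite{Tal,KR} in the following form. Let $V_t$ be independent centered Euclidean vectors with $|V_t|\le\eta$ and $\sum_tE\langle V_t,z\rangle^2\le\eta^2$ for all unit $z$. Then $\Xi=|\sum_tV_t|$ satisfies
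\[
\Pr(|\Xi-E\Xi|>v)\le C\exp\Big(-\frac{cv^2}{\eta^2+\eta E\Xi+\eta v}\Big).
\]
Apply this to $V_t=F_t\otimes R\chi(x_t)/(\|F\|_{HS}\sqrt{\operatorname{tr}R})$, where $F_t$ is column $t$ of $F$. Then $E\Xi^2=1$. By \eqref{chi}, $|V_t|^2\lesssim1/p$. By orthonormality of $\chi$, $\sum_tE\langle V_t,z\rangle^2\le2/d$. So we may take $\eta\asymp\min\{p,d\}^{-1/2}$, and we may assume that $\eta$ is small. Integrating the tail gives $\operatorname{Var}\Xi\lesssim\eta$, whence $E\Xi=1-O(\eta)$. This proves the first claim. Fixing one input changes $\Xi$ by at most $2\eta$, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:hide}]
Let $\|\psi\|_\rho=1$. Split $\{1,\dots,n\}$ into $k=\lfloor n/b\rfloor$ consecutive blocks with lengths in $[b,2b)$. The choice of $d$ gives $qk\le d/2$. Both $b$ and $d$ are at least a fixed positive power of $n$, and we may assume $b\ge q$.

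For a block $B$, let $X_B$ have rows $\chi(x_t)$ and let $\mathbf v_B$ have entries $\psi(x_t)$, for $t\in B$. Write $J_B=J_{|B|}$. Let the $q$ columns of $U_B$ be an orthonormal basis of the polynomials of degree less than $q$ on $B$. Every unit vector in their span has entries $O(b^{-1/2})$.

If $U_B^T\mathbf z=0$, then the last $q$ entries of $J_B\mathbf z$ vanish. Indeed, $(t-t'+1)\cdots(t-t'+q-1)/(q-1)!$ is a polynomial of degree $q-1$ in $t'$ that vanishes for $t<t'<t+q$. So each of the last $q$ rows of $J_B$ lies in the span of $U_B$. Consequently, if $U_B^T\mathbf z_B=0$ for every block, then the concatenation $\mathbf u$ of the vectors $J_B\mathbf z_B$ solves $\nabla^q\mathbf u=\mathbf z$.

{\it Good sets of blocks.} For a set $\mathcal I$ of blocks, let $R_{\mathcal I}$ be the orthogonal projection onto the common kernel of the matrices $U_B^TX_B$, $B\in\mathcal I$. Its rank is at least $d/2$. Call $\mathcal I$ {\it good} if for every $B\in\mathcal I$
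\[
\Gamma_B:=U_B^TX_BR_{\mathcal I\setminus B}X_B^TU_B\succeq\frac d4I,\qquad\|J_BX_B\|_{HS}^2\le2d\|J_B\|_{HS}^2 .
\]
This property does not involve $\psi$. It passes to subsets, because removing blocks enlarges the projections.

The matrix $X_B$ is independent of $R_{\mathcal I\setminus B}$. Apply Lemma~\ref{L:conc} with $h=1/(8q)$, taking for $F^T$ each column of $U_B$ and each normalized sum of two columns. By polarization, outside the exceptional events every entry of $\Gamma_B/\operatorname{tr}R_{\mathcal I\setminus B}-I$ is at most $2h$ in absolute value. This implies the first condition. The second follows from the same lemma with $F=J_B$ and $R=I$. Let $G$ be the event that the set of all blocks is good. A union bound shows that, for $n\ge n_0$,
\begin{equation}\label{bad}
\Pr(G^c\mid x_t=x)\le n^{-2q}\qquad\text{for all }t\text{ and }x.
\end{equation}

{\it The coefficients.} For good $\mathcal I$, let $\boldsymbol\beta_{\mathcal I}$ be the solution of least norm of
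\[
U_B^T(\mathbf v_B-X_B\boldsymbol\beta)=0\qquad(B\in\mathcal I).
\]
It exists by induction on $\mathcal I$, starting from $\boldsymbol\beta_\varnothing=0$. In fact, for any $B\in\mathcal I$,
\[
\boldsymbol\beta_{\mathcal I}=\boldsymbol\beta_{\mathcal I\setminus B}+\Delta_B,\qquad
\Delta_B=R_{\mathcal I\setminus B}X_B^TU_B\Gamma_B^{-1}U_B^T\mathbf r_B,\qquad
\mathbf r_B=\mathbf v_B-X_B\boldsymbol\beta_{\mathcal I\setminus B},
\]
since this vector solves the system and lies in its row space. The two summands are orthogonal, and $|\Delta_B|^2\le(4/d)|U_B^T\mathbf r_B|^2$.

Put $M(\mathcal I)=1+E[|\boldsymbol\beta_{\mathcal I}|^2;\ \mathcal I\text{ good}]$. Condition on the inputs outside $B$, on the event that $\mathcal I\setminus B$ is good. The entries of $\mathbf r_B$ are then independent and centered, with variance $1+|\boldsymbol\beta_{\mathcal I\setminus B}|^2$. Thus, for every deterministic matrix $F$,
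\begin{equation}\label{loo}
E[|F\mathbf r_B|^2;\ \mathcal I\setminus B\text{ good}]\le\|F\|_{HS}^2\,M(\mathcal I\setminus B).
\end{equation}
Taking $F=U_B^T$ and then inducting on $\mathcal I$ gives
\begin{equation}\label{incr}
E[|\Delta_B|^2;\ \mathcal I\text{ good}]\le\frac{4q}dM(\mathcal I\setminus B),\qquad M(\mathcal I)\le\Big(1+\frac{4q}d\Big)^k\le\exp(2).
\end{equation}

{\it The construction.} Now let $\mathcal I$ consist of all blocks. On $G$, take $\boldsymbol\beta=\boldsymbol\beta_{\mathcal I}$, and let the restriction of $\mathbf u$ to $B$ be
\[
J_B(\mathbf v_B-X_B\boldsymbol\beta_{\mathcal I})=J_B\mathbf r_B-J_BX_B\Delta_B .
\]
On $G^c$, take $\boldsymbol\beta=0$ and $\mathbf u=J_n(\psi(x_t))_{t\le n}$. Both choices are linear in $\psi$ and satisfy \eqref{hide}.

By \eqref{incr}, $E|\boldsymbol\beta|^2\le\exp(4qk/d)-1\lesssim n/(bd)$. By \eqref{loo}, \eqref{incr} and the second condition for goodness,
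\[
E[|\mathbf u|^2;\,G]\lesssim\sum_B\|J_B\|_{HS}^2\big(1+d\,E[|\Delta_B|^2;\,G]\big)\lesssim kb^{2q}\le nb^{2q-1}.
\]
Finally, \eqref{bad} gives
\[
E[|\mathbf u|^2;\,G^c]\le n^{2q}\sum_{t=1}^nE\big[\psi(x_t)^2\Pr(G^c\mid x_t)\big]\le n .
\]
Adding the last two bounds proves the lemma.
\end{proof}

\end{document}
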